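# WHAT DOES REINFORCEMENT LEARNING RULE OUT? STABILIZING EQUILIBRIA BY RARE DETOURS

Claude

*Autonomous unpublished manuscript*

## 1. THE GAME AND THE LEARNING DYNAMICS

Possnig (2023) and its online appendix (henceforth OA) treat reinforcement learning as a selection device. Given the state variable that the algorithms use, a stable equilibrium is learned with positive probability and a linearly unstable one with probability zero (OA, Theorems 1 and 2). An outside observer, however, sees quantities and prices but not the state variable. I ask what the selection rules out for such an observer. Which equilibrium behavior is unstable under *every* state variable that could generate it?

As long as each period's incentive problem is statically stable, the answer is essentially none. An unstable equilibrium becomes stable once the state is enlarged by a clock, one bit and arbitrarily rare detours. Values and actions outside the detours are exactly unchanged (Theorem 1). As a result, at all but countably many discount factors, learnable payoffs fill the whole set of perfect public equilibrium payoffs up to its boundary (Theorem 2). Actions are continuous and no patient limit is taken.

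The game is that of Green and Porter (1984). There are $N\ge2$ firms with discount factor $\delta\in(0,1)$. They choose quantities $x_i$ in a compact interval $\mathbf X\subset[0,\infty)$. With $X=\sum_ix_i$, expected profits are $u^i(x)=x_iP(X)-c(x_i)$. A public signal $y$, such as the realized price, has density $g(y;X)>0$ with respect to a fixed measure, and $X\mapsto g(\cdot;X)$ is $\mathcal C^2$ as a map into $L^1$. Write

$$m_i(x)=P(X)-c'(x_i),\qquad a_i(x)=c''(x_i)-P'(X).$$

The following is maintained throughout.

ASSUMPTION 1:

(i) $P$ and $c$ are $\mathcal C^3$, with $P'<0$ and $c''>0$.

(ii) For each $X$, the functions $g_X(\cdot;X)$ and $g_{XX}(\cdot;X)$ are linearly independent.

(iii) The stage game has an interior Nash equilibrium $x^*=(q,\dots,q)$ at which best replies are unique and $H^*=(\partial_i\partial_ju^i(x^*))_{ij}$ is negative definite.

(iv) Let $m^*=m_i(x^*)$, $a^*=a_i(x^*)$ and $\sigma^*=-\sum_jH^*_{ij}$, which are all positive. Then $c'''(q)/c''(q)$ equals neither $-a^*/m^*$ nor $\sigma^*/((N-1)m^*)$.

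Point (ii) holds for Gaussian demand shocks. Point (iv) is generic and always holds for quadratic costs.

A bounded measurable continuation value $w(y)\in\mathbb R^N$ defines the *auxiliary game*

$$G^i(x;w)=u^i(x)+\delta\int w^i(y)g(y;X)\,dy .$$

Put $H=(\partial_i\partial_jG^i)_{ij}$ and $\Lambda=\operatorname{diag}(-H_{ii})$.

DEFINITION 1—Regularity: An equilibrium $x$ of $G(\cdot;w)$ is *regular* if

(a) each $x_i$ is the unique best reply to $x_{-i}$;

(b) $\partial_iG^i\neq0$ whenever $x_i$ is an endpoint of $\mathbf X$;

(c) with $H$ and $\Lambda$ restricted to the firms whose actions are interior, $\Lambda$ is positive and all eigenvalues of $\Lambda^{-1}H$ have negative real part.

Its *static eigenvalues* are those in (c), together with $-1$ if some firm is at an endpoint.

Condition (c) is stability under best replies with continuation values held fixed.

A *state variable* is a finite set $S$ with publicly drawn transitions $T(s'|s,y)$. A policy profile $\rho:S\to\mathbf X^N$ yields unnormalized discounted values $V_s\in\mathbb R^N$ and continuation values $w_s(y)=\sum_{s'}T(s'|s,y)V_{s'}$. It is a (regular) *equilibrium* if $\rho(s)$ is a (regular) equilibrium of $G(\cdot;w_s)$ at every $s$. The actor-critic (ACQ) learners of OA track the differential equation $\dot\rho=F(\rho)$, where

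$$F^i(\rho)(s)=\arg\max_{x_i}Q^{i*}(s,x_i,\rho^{-i})-\rho^i(s)$$

and $Q^{i*}$ is firm $i$'s optimal action-value function against $\rho^{-i}$. As in OA, an equilibrium is *stable* if all eigenvalues of $DF(\rho)$ have negative real part. My results are statements about $F$.

DEFINITION 2: $E(\delta)$ is the set of normalized payoffs of pure-strategy perfect public equilibria with public randomization. The *learnable set* $L(\delta)$ consists of the payoffs $(1-\delta)\sum_s\pi_sV_s$, where $V$ comes from a stable regular equilibrium of an irreducible state variable and $\pi$ is an initial distribution.

Theorem 2, but not Theorem 1, needs one more condition.

ASSUMPTION 2—Static Stability at $\delta$: For every $x$ and every $w$ with values in $E(\delta)/(1-\delta)$, the matrix $\Lambda$ is positive, and all eigenvalues of all principal submatrices of $\Lambda^{-1}H$ have negative real part.

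This holds, for instance, if the matrix $H$ of the stage game has negative definite symmetric part everywhere and $\sup_X\|g_{XX}\|_1$ is small enough given $\delta$.

## 2. PROOFS OF THE MAIN RESULTS

I begin by reducing stability to a statement about values. At a regular equilibrium of an auxiliary game, let $\Gamma=(\partial_jG^i)_{ij}$, with one column for each interior firm. Let $K(z)=\Gamma(z\Lambda-H)^{-1}$, padded with zero columns for the other firms. For a function $f(y)$ with $N$ rows, define

$$\mathcal M[f]=\delta\int fg\,dy+\delta K(z)\int fg_X\,dy.\tag{1}$$

Subscripts will indicate the state. If $f$ is constant in $y$, then $\mathcal M[f]=\delta f$.

LEMMA 1: *Near a regular equilibrium $\rho$, the map $F$ is single-valued and $\mathcal C^1$. Suppose $z$ is not a static eigenvalue at any state. Then $z$ is an eigenvalue of $DF(\rho)$ if and only if some nonzero $v\in(\mathbb C^N)^S$ satisfies*

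$$v_s=\mathcal M_s[v_s^+]\ \text{ for all }s,\qquad\text{where }v_s^+(y)=\sum_{s'}T(s'|s,y)v_{s'}.\tag{2}$$

PROOF: Perturb the interior coordinates of $\rho$ by $h$. The first-order change $v$ in values is the unique solution of

$$v_s=\Gamma_sh_s+\delta\int v_s^+g .\tag{3}$$

The marginal payoffs $\partial_iG^i$ of the interior firms at $s$ change by $H_sh_s+\delta\int v_s^+g_X$.

Since $\Gamma_{s,ii}=0$ for interior firms, $v^i$ does not depend on $h^i$. The derivative of firm $i$'s first-order conditions in its own interior coordinates is therefore $-\operatorname{diag}_s(\Lambda_{s,ii})$. Keep its other coordinates at their endpoints. The implicit function theorem gives a $\mathcal C^1$ solution $\beta^i(\rho^{-i})$ of these conditions.

By regularity and continuity, $\beta^i(s)$ is the unique one-period best reply given the values of $(\beta^i,\rho^{-i})$. These values thus solve the Bellman equation, and $F^i=\beta^i-\rho^i$.

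An eigenvector for $z$ vanishes at endpoint coordinates, because $\beta$ is constant there. The remaining equations read $(z\Lambda_s-H_s)h_s=\delta\int v_s^+g_X$. Substitution into (3) gives (2). The steps are reversible, and $h=0$ exactly when $v=0$. *Q.E.D.*

### *Theorem 1*

THEOREM 1: *Let $\rho$ be a regular equilibrium of $(S,T)$, stable or not, with $T(s'|s,y)\ge\theta>0$ everywhere. Suppose the affine hull $W$ of its values is $\mathbb R^N$ or the diagonal $\mathbb R\mathbf 1$. For every $\varepsilon>0$ there are an irreducible state variable $\hat S$, a regular equilibrium $\hat\rho$, a subset $\hat S_0\subset\hat S$ and a surjection $\mathrm{pr}:\hat S_0\to S$ such that:*

1. *At each $n\in\hat S_0$, actions and values equal those of $\rho$ at $\mathrm{pr}(n)$.*
2. *From $n\in\hat S_0$, after any signal $y$, the next state is in $\mathrm{pr}^{-1}(s')$ with probability at least $(1-\varepsilon)T(s'|\mathrm{pr}(n),y)$. The long-run fraction of time spent outside $\hat S_0$ is at most $\varepsilon$.*
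3. *Every eigenvalue of $DF(\hat\rho)$ is a static eigenvalue at some state of $\hat S$. In particular, $\hat\rho$ is stable.*

The diagonal case covers symmetric equilibria with nonconstant values. Stability is still with respect to all perturbations, including asymmetric ones.

The idea is as follows. Instability comes from the feedback of values on themselves in (2). That feedback would be cut if play regularly passed through states that have the right values but do not react to perturbations. Such states need not exist, but *signed* mixtures of states can play their role. Only a tiny weight can be put on a signed mixture. The extra bit multiplies the effect of that weight by $1/(1-\theta)$ in each period, until it equals one.

PROOF: I build $\hat S$ backwards in time. The *nodes of depth $0$* are the elements of $S$, with values $V_s$. A *node $n$ of depth $j+1$* consists of an action profile $x_n$ and a signal-dependent lottery $T_n(y)$ over a finite set of nodes of depth $j$. I require $x_n$ to be a regular equilibrium for $w_n(y)=V(T_n(y))$, and I require the value $V_n=G(x_n;w_n)$ to lie in $W$. Here and below, functions of nodes are extended linearly to finitely supported signed measures.

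The *response* $\tau_n$ records how a perturbation $v\in(\mathbb C^N)^S$ at depth $0$ reaches $n$:

$$\tau_s v=v_s,\qquad \tau_n=\mathcal M_n[\tau(T_n(\cdot))].$$

It is an $N\times N|S|$ matrix of rational functions of $z$.

The *copy* $(s,j)$ is the node of depth $j$ that plays $\rho(s)$ and moves to $(s',j-1)$ with probability $T(s'|s,y)$, where $(s,0)=s$. Its value is $V_s$.

LEMMA 2: *There is a depth $d$ such that every $\omega\in W$ equals $V(\nu)$ for some signed measure $\nu$ on nodes of depth $d$ with total mass zero and $\tau(\nu)=0$.*

PROOF: Let $Z$ be the set of pairs $(V(\nu),\tau(\nu))$, where $\nu$ has mass zero and lives on nodes of a single depth. The node that plays $x^*$ and then moves to $n$ for sure has value $u(x^*)+\delta V_n$ and response $\delta\tau_n$. So a pair available at one depth is available at all greater depths, and $Z$ is a real vector space. It projects onto $W$. It suffices to show that $W\times\{0\}\subset Z$.

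*Step 1: one more period.* Let $\mathcal D$ be the algebra of diagonal matrices whose diagonal lies in $W$. For $x\in W$ near $x^*$, regard $m(x)$, $a(x)$ and $b(x)=m(x)a(x)^{-1}$ as invertible elements of $\mathcal D$. Set

$$\omega(x)=-(\partial_iu^i(x))_i,\qquad \bar u(x)=u(x)-u(x^*),\qquad J=I-\mathbf 1\mathbf 1^\top .$$

At an interior equilibrium of any auxiliary game, direct differentiation gives $\Gamma=mJ$ and $-H=\Lambda\mathbf 1\mathbf 1^\top+aJ$. Writing $\Lambda=aD$, the matrix in (1) is therefore

$$K_{x,D}=m(x)\,J\big[D(zI+\mathbf 1\mathbf 1^\top)+J\big]^{-1}a(x)^{-1}.\tag{4}$$

Let $D^*$ be the value of $D$ in the stage game at $x^*$. I claim that for all $(x,D)$ in a fixed neighborhood of $(x^*,D^*)$ in $W\times\mathcal D$,

$$(\omega(x),\tau)\in Z\ \Longrightarrow\ (\bar u(x),K_{x,D}\tau)\in Z.\tag{5}$$

By Assumption 1(ii), there are functions $\varphi_1,\varphi_2$ whose integrals against $(g,g_X,g_{XX})$ at $X$ are $(0,1,0)$ and $(0,0,1)$. They can be taken uniformly bounded for $x$ near $x^*$. Put $\chi_i=-\partial_i^2u^i(x)-a_i(x)D_{ii}$. Both $\omega(x)$ and $\chi$ lie in $W$ and vanish at $(x^*,D^*)$.

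Suppose $\nu$ realizes $(\omega(x),\tau)$ at depth $j$. Let $\nu_0$ and $\nu'$ be mass-zero measures on the copies of depth $j$ with values $\omega(x)$ and $\chi$, chosen by a fixed linear rule. Set $\nu_t=(1-t)\nu_0+t\nu$. Let $\pi$ be a lottery with mass at least $1/(2|S|)$ on each of these copies and positive mass on the support of $\nu$. Consider

$$T_t(y)=\pi+\delta^{-1}\big(\varphi_1(y)\nu_t+\varphi_2(y)\nu'\big).$$

On a neighborhood of $(x^*,D^*)$ that does not depend on $\nu$ or $j$, this is a lottery for all sufficiently small $t$. Up to constants, its auxiliary game is a small $\mathcal C^2$ perturbation of the stage game and does not depend on $\nu$, $j$ or $t$. The first-order conditions hold at $x$, so $x$ is a regular equilibrium, and $\Lambda=a(x)D$.

The resulting node has value $u(x)+\delta V(\pi)$ and response $\delta\tau(\pi)+K_{x,D}\tau(\nu_t)$. Subtract the node that plays $x^*$ and moves according to $\pi$. This shows $(\bar u(x),K_{x,D}\tau(\nu_t))\in Z$ for small $t$. The pair is affine in $t$, so it also belongs to $Z$ at $t=1$. This proves (5).

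*Step 2: varying the curvature.* Let $Z_0=\{\tau:(0,\tau)\in Z\}$, and write $\equiv$ for equality modulo $Z_0$. Choose a linear map $\hat\tau$ with $(\omega,\hat\tau(\omega))\in Z$ for all $\omega\in W$. The goal is $\hat\tau\equiv0$.

Let $\mathcal A$ be the algebra of $N\times N$ rational matrices that map $Z_0$ into itself. By (5),

$$K_{x,D}\in\mathcal A,\qquad K_{x,D}\,\hat\tau(\omega(x))\equiv\hat\tau(\bar u(x)).\tag{6}$$

Write $K_x=K_{x,D^*}$. For small $C\in\mathcal D$, let $K'=K_{x,D'}$ with $D^*=(I+C)D'$. The two brackets in (4) differ by $CD'(zI+\mathbf 1\mathbf 1^\top)$. The formula for a difference of inverses then gives

$$K'-K_x=K_xC-K_xC\,b(x)^{-1}K'.\tag{7}$$

Take $C$ to be a small multiple of $b(x)^{k+1}$. Then (7) shows that $K_xb(x)^k\in\mathcal A$ implies $K_xb(x)^{k+1}\in\mathcal A$.

Call $x$ *good* if the polynomials in $b(x)$ exhaust $\mathcal D$. For good $x$ it follows that $K_x\mathcal D\subset\mathcal A$. In the diagonal case every $x$ is good. When $W=\mathbb R^N$, the derivative of $b_i$ in $x_i$ at $x^*$, holding $X$ fixed, is

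$$\dot b=-\frac{a^*c''(q)+m^*c'''(q)}{(a^*)^2}\ne0 .$$

So any nearby $x$ with distinct coordinates has distinct $b_i(x)$ and is good. Good points are thus dense near $x^*$.

Let $\Pi$ be a minimal projection in $\mathcal D$. That is, $\Pi=e_ie_i^\top$ if $W=\mathbb R^N$, and $\Pi=I$ in the diagonal case. Write $b(x)\Pi=b_\Pi(x)\Pi$. In (7), take $C$ to be a small multiple of $b(x)\Pi$, and apply both sides to $\hat\tau(\omega(x))$. By (6), for good $x$,

$$K_x\Pi\,\hat\tau(r_\Pi(x))\equiv0,\qquad\text{where }r_\Pi(x)=\bar u(x)-b_\Pi(x)\,\omega(x).\tag{8}$$

*Step 3: spanning.* As $x$ ranges over the good points, the vectors $\bar u(x)$ span $W$, and so do the vectors $r_\Pi(x)$ for each $\Pi$. By continuity, it is enough to check this using all $x\in W$ near $x^*$.

The first claim holds because $D\bar u(x^*)=m^*J$ is invertible. For the second,

$$Dr_\Pi(x^*)=m^*J+(m^*/a^*)H^*=-m^*D^*\mathbf 1\mathbf 1^\top ,$$

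so the span contains $\mathbf 1$. This settles the diagonal case.

If $\Pi=e_ie_i^\top$, take $x=x^*+t(e_i-e_k)$ with $k\ne i$, which leaves $X$ fixed. At fixed $X$, the derivatives of $\bar u^j$ and $\omega^j$ in $x_j$ are $m_j$ and $a_j$. Hence

$$r^j_\Pi(x)=a^*\dot b\int_0^{x_j-q}(\xi-t)\,d\xi+o(t^2),$$

that is, $r_\Pi(x)=\tfrac12a^*\dot b\,t^2(3e_k-e_i)+o(t^2)$. The vectors $3e_k-e_i$ for $k\neq i$, together with $\mathbf 1$, span $\mathbb R^N$.

*Step 4: conclusion.* Let $x,x',x''$ be good. By (4), $K_{x''}K_{x'}\Pi$ is a scalar multiple of

$$\big(K_{x''}\,m(x')m(x)^{-1}\big)\,K_x\Pi ,$$

and the first factor belongs to $\mathcal A$. So (8) gives $K_{x''}K_{x'}\Pi\,\hat\tau(r_\Pi(x))\equiv0$. Vary $x$, use Step 3, and sum over $\Pi$. This yields $K_{x''}K_{x'}\hat\tau(\omega)\equiv0$ for all $\omega\in W$.

Now take $\omega=\omega(x')$. By (6), $K_{x''}\hat\tau(\bar u(x'))\equiv0$, and Step 3 gives $K_{x''}\hat\tau(\omega)\equiv0$ for all $\omega$. Repeating this with $\omega=\omega(x'')$ gives $\hat\tau\equiv0$. *Q.E.D.*

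I now construct $\hat S$ in three stages.

*1) The detour.* Fix $s_0\in S$. To the point mass at $(s_0,d)$, add a measure from Lemma 2 with value $V_s-V_{s_0}$. This gives signed measures $\alpha_s$ of mass one such that $V(\alpha_s)=V_s$ and $\tau(\alpha_s)$ does not depend on $s$. Let $\mathcal N$ consist of their supports and all copies of depth $d$.

The $V_s$ affinely span $W$. So there is a measure $\nu^\circ$ on $\mathcal N$ that has mass zero and value zero and is positive at every node other than the copies. Define

$$\mu^0_s(y)=\sum_{s'}T(s'|s,y)\,(s',d)+\eta\nu^\circ,\qquad \mu_s^1(y)=(1-\lambda)\mu_s^0(y)+\lambda\sum_{s'}T(s'|s,y)\,\alpha_{s'},$$

with $\lambda=(1-\theta)^\ell$. Choose $\eta>0$ small and then the integer $\ell$ large. Since $T\ge\theta$, both measures are then lotteries for every $y$, with mass at least $(1-\varepsilon)T(s'|s,y)$ on $(s',d)$. Both have value $w_s(y)$.

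*2) The clock and the bit.* For $0\le k\le\ell$ and $f\in\{0,1\}$, let $(s,k,f)$ be a node that plays $\rho(s)$. The node $(s,0,f)$ moves according to $\mu_s^f$. With $T=T(s'|s,y)$, the other transition probabilities are

$$
\begin{aligned}
(s,k+1,0)&\to(s',k,0): && T,\\
(s,k+1,1)&\to(s',k,1): && (T-\theta)/(1-\theta),\\
(s,k+1,1)&\to(s',k,0): && \theta(1-T)/(1-\theta).
\end{aligned}
$$

The last two sum to $T$. So every $(s,k,f)$ has continuation value $w_s$, value $V_s$ and operator $\mathcal M_s$. With $\lambda_k=(1-\theta)^{\ell-k}$, I claim that

$$\tau_{s,k,1}=(1-\lambda_k)\,\tau_{s,k,0}+\zeta_k,\qquad\text{with }\zeta_k\text{ independent of }s.\tag{9}$$

For $k=0$ this holds because $\tau(\alpha_{s'})$ is independent of $s'$ and $\mathcal M_s$ multiplies constants by $\delta$. Assume it for $k$. At $(s,k+1,1)$, the argument of $\mathcal M_s$ is

$$\sum_{s'}T\,\tau_{s',k,0}+\sum_{s'}\frac{T-\theta}{1-\theta}\big(\zeta_k-\lambda_k\tau_{s',k,0}\big).$$

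This equals $(1-\lambda_{k+1})\sum_{s'}T\tau_{s',k,0}$ plus a term that depends on neither $s$ nor $y$. Applying $\mathcal M_s$ gives (9) for $k+1$. Since $\lambda_\ell=1$, the response $\tau_{s,\ell,1}$ does not depend on $s$.

*3) Closing the loop.* Identify the depth-zero node $s$ with $(s,\ell,1)$, and let $\hat S$ be the finite set of nodes reachable from these. Identified nodes have the same value. The assigned values are therefore the true discounted values, and the assigned actions form a regular equilibrium $\hat\rho$.

Every path returns to the identified nodes, and each of these leads to all of them through the copies. So $\hat S$ is irreducible. Let $\hat S_0$ consist of the copies and the nodes $(s,k,f)$ in $\hat S$, and let $\mathrm{pr}$ be the first coordinate. Play can leave $\hat S_0$ only at $k=0$, with probability at most $\varepsilon$, and it is back when the cycle ends. This proves points 1 and 2.

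Finally, let $z$ not be a static eigenvalue, and let $v$ solve (2) on $\hat S$. By induction on depth, $v_n=\tau_n(z)v^\circ$, where $v^\circ=(v_{s,\ell,1})_s$. By (9), all components of $v^\circ$ equal one vector $\bar v$. Then (1) gives $v_n=\delta^j\bar v$ at every node of depth $j$. Going once around the cycle, $\bar v=\delta^{d+\ell+1}\bar v$, so $v=0$. Lemma 1 gives point 3. *Q.E.D.*

REMARK 1: The bound $T\ge\theta$ costs little. Suppose $DF(\rho)$ is nonsingular, as it is at a hyperbolic equilibrium. Mix $T$ with a small uniform lottery. By the implicit function theorem, a nearby regular equilibrium survives, and it is symmetric if $\rho$ is.

REMARK 2: If the signal is atomless, $\hat S$ needs no public randomization. By Dvoretzky et al. (1951), a randomized rule with finitely many outcomes can be replaced by a deterministic one having the same integrals against finitely many given integrable functions. Use $g,g_X,g_{XX}$ at the equilibrium output and on a fine grid of outputs. Each auxiliary game then changes arbitrarily little in $\mathcal C^2$. Regularity, values, equilibrium transition probabilities and $DF$ are all preserved.

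### *Theorem 2*

Write $\operatorname{ri}$ for the relative interior.

THEOREM 2: *If Assumption 2 holds at $\delta$, then $\operatorname{ri}E(\delta')\subset L(\delta)$ for every $\delta'<\delta$. For all but countably many such $\delta$,*

$$\operatorname{ri}E(\delta)\subset L(\delta)\subset E(\delta).$$

*The same holds with $E$ and $L$ restricted to strongly symmetric equilibria.*

PROOF: The inclusion $L(\delta)\subset E(\delta)$ is the one-shot deviation principle. To apply Theorem 1, I first determine the possible affine hulls.

LEMMA 3: *The affine hull of $E(\delta')$ is $\{u(x^*)\}$, the diagonal, or $\mathbb R^N$.*

PROOF: The span of $E(\delta')-u(x^*)$ is invariant under permutations of the firms. The only case to exclude is therefore the hyperplane $\mathbf 1^\perp$.

In that case, take $v_0\in\operatorname{ri}E(\delta')/(1-\delta')$. Any $x$ near $x^*$ with $\mathbf 1^\top\omega(x)=0$ is enforced by the equilibrium continuation values $v_0+\varphi_1(y)\omega(x)/\delta'$. Total profit is the same in all equilibria, so $\mathbf 1^\top\bar u(x)=0$.

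Now let $x=x^*+t(e_1-e_2)+r\mathbf 1$. Solving $\mathbf 1^\top\omega(x)=0$ gives $r=-c'''(q)t^2/(N\sigma^*)+o(t^2)$. Then

$$\mathbf 1^\top\bar u(x)=\big[(N-1)m^*c'''(q)/\sigma^*-c''(q)\big]t^2+o(t^2),$$

which is nonzero for small $t\neq0$ by Assumption 1(iv). *Q.E.D.*

If $E(\delta')=\{u(x^*)\}$, a single state suffices. Otherwise let $\mathcal V=E(\delta')/(1-\delta')$, and fix $v_0\in\operatorname{ri}\mathcal V$. The set $\mathcal V$ is bounded and convex. By the decomposition of Abreu et al. (1990), it is the convex hull of the equilibrium payoffs of auxiliary games with discount factor $\delta'$ and continuation values in $\mathcal V$.

The set $\mathcal K=v_0+(\delta'/\delta)(\overline{\mathcal V}-v_0)$ is a compact subset of $\operatorname{ri}\mathcal V$. It therefore lies in the relative interior of the convex hull of finitely many such payoffs $v_s$, $s\in S$. Let $v_s$ be generated by the action $x_s$ and the continuation value $w'_s$.

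For some $\theta>0$, the points of $\mathcal K$ have measurable barycentric coordinates in the $v_s$ that are all at least $\theta$. Let $T(\cdot|s,y)$ be the coordinates of $v_0+(\delta'/\delta)(w'_s(y)-v_0)$. Put $V_s=v_s+\xi$, where $\xi=(\delta-\delta')v_0/(1-\delta)$. Then

$$\delta\sum_{s'}T(s'|s,y)V_{s'}=\xi+\delta'w'_s(y).$$

So $\rho(s)=x_s$ is an equilibrium at $\delta$ with values $V_s$. The initial distribution given by the coordinates of $v_0$ yields the normalized payoff $(1-\delta)(v_0+\xi)=(1-\delta')v_0$.

Assumption 2 gives conditions (a) and (c) of regularity. To obtain (b), add to $T(\cdot|s,y)$ a small positive multiple of $\varphi_1(y)\nu_s$, with $\varphi_1$ taken at $x_s$. Here $\nu_s$ has mass zero, and $V^i(\nu_s)$ is $1$, $-1$ or $0$ according to whether firm $i$ is at the upper endpoint, at the lower endpoint or in the interior. Values and interior first-order conditions are unchanged, and endpoint conditions become strict. Assumption 2 still gives concavity.

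In the diagonal case, such a $\nu_s$ exists because $x_s$ is symmetric. Indeed, with symmetric continuation values, $x_i>x_j$ implies $\partial_iG^i<\partial_jG^j$, whereas optimality requires $\partial_iG^i\ge0\ge\partial_jG^j$. Theorem 1 now gives $(1-\delta')v_0\in L(\delta)$.

The construction of $\rho$ did not use Assumption 2, so $\overline{E(\delta)}$ increases with $\delta$. The distance from a rational point to $E(\delta)$ is then monotone in $\delta$ and has countably many jumps. For $\delta$ outside the union of these jump sets, every point of $E(\delta)$ is a limit of points of $E(\delta')$ as $\delta'\uparrow\delta$.

For such $\delta$, surround a point of $\operatorname{ri}E(\delta)$ by a simplex of full relative dimension in $E(\delta)$, and approximate its vertices. This shows that the point lies in $\operatorname{ri}E(\delta')$ for some $\delta'<\delta$, and hence in $L(\delta)$.

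For strongly symmetric equilibria, the same argument runs with $W$ the diagonal, and every node is symmetric. *Q.E.D.*

### 2.1. *Firm-level Signals*

The Cournot structure can be dropped when each player has a signal of its own.

PROPOSITION 1: *Take any game with $\mathcal C^2$ payoffs on a product of compact intervals and a signal density $g(y;x)>0$ that is $\mathcal C^2$ into $L^1$. Replace Assumption 1 by two conditions:*

1. *The stage game has an interior regular equilibrium $x^*$ with $Du(x^*)$ nonsingular.*
2. *For each player $k$, the signal has a component $y_k$ whose law depends only on $x_k$, with nowhere vanishing derivative.*

*Then Theorem 1 holds for $W=\mathbb R^N$, and the inclusions for $E$ and $L$ in Theorem 2 hold with interiors in place of relative interiors.*

PROOF: In (1), replace $\int fg_X$ by $(\int f^i\partial_ig)_i$. At a profile $x$, choose bounded functions $\psi_k(y_k)$ whose mean is zero at $x_k$ and has derivative one there. These serve for the endpoint correction in Theorem 2, and Lemma 3 is not needed. It remains to prove Lemma 2.

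For $x$ near $x^*$, let $\nu_k(t)$ be a mass-zero measure on $S$ that is affine in $t$. Choose it so that its value has $k$th coordinate $-\partial_ku^k(x)$ and $i$th coordinate $-t\,\partial_ku^i(x)$ for $i\ne k$. Let $\pi$ be uniform on $S$. For small $t$, the action $x$ and the lottery $\pi+\delta^{-1}\sum_k\psi_k(y_k)\nu_k(t)$ form a node.

Neither its value $u(x)+\delta V(\pi)$ nor its matrix $H$ depends on $t$, while its matrix $\Gamma$ is proportional to $1-t$. Its response is thus a quadratic polynomial in $t$ that equals $\delta\tau(\pi)$ at $t=1$. Lagrange extrapolation from three small values of $t$ gives a signed measure of mass one with that response and the same value. Differences of these measures across $x$ have zero response, and their values span $\mathbb R^N$. *Q.E.D.*

## 3. NUMERICAL EXAMPLE AND THE BEST EQUILIBRIUM

Let $N=2$, $\mathbf X=[0.225,0.275]$, $P(X)=1-X$, $c(x)=x^2/2$ and $\delta=5/6$, so that $q=1/4$. The price is $4/9$ with probability $r(X)=\frac12+9(X-\frac12)$, and $5/9$ otherwise. A high price comes with a binary report, whose two outcomes have unconditional probabilities $(1-r(X))/2\pm\eta(X-\frac12)^2$. Assumptions 1 and 2 hold for small $\eta>0$.

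Consider a trigger scheme with states $A$ and $B$. State $A$ persists with probability $17/18$ after a high price and $1/18$ after a low one. State $B$ returns to $A$ with probability $0.02$. Writing $p_s(X)$ for the probability of moving to $A$, we have $p_A(X)=\frac12-8(X-\frac12)$.

The quantities $\rho(A)=0.23$ and $\rho(B)=0.25$ form a regular equilibrium. Indeed, each firm's value difference is

$$V_A-V_B=\frac{0.004}{1-\delta(0.82-0.02)}=0.012,$$

and the first-order condition at $A$ is $1-4(0.23)-8\delta(0.012)=0$. In the direction $\mathbf 1$, equation (2) becomes

$$1=\delta\Big(0.8+\frac{2.48}{3z+4}\Big),$$

which has the root $z=11/15$. The scheme is therefore linearly unstable, and the criterion of OA excludes it. Yet by Theorem 1 with $\theta=0.02$, a stable equilibrium has the same two quantities and the same values outside arbitrarily rare detours, and almost the same reactions to prices.

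The example also has asymmetric equilibria. Take $p_A=1-p_B=\frac12+4.8(X-\frac12)$. For small $t$, the firms can play $(\frac14+t,\frac14-t)$ at $A$ and swap roles at $B$. Here $V^1_A-V^1_B=t/2$, and the first-order condition is $-2t+4.8\,\delta t/2=0$. So $E(5/6)$ has nonempty interior. For any given $\delta>5/6$ and small enough $\eta$, all of that interior is learnable.

In its own example, OA finds numerically that the best two-state equilibrium is stable. The next result shows that the optimal symmetric cartel typically needs no detours. Call a symmetric two-state equilibrium *optimal* if its values $V_A>V_B$ are the largest and smallest strongly symmetric equilibrium values, as in Abreu et al. (1986).

PROPOSITION 2: *For almost every $\delta$, every optimal two-state equilibrium that is regular and interior is stable.*

PROOF: Let $\Delta=\delta(V_A-V_B)$. Up to a constant, the auxiliary game at $s$ is $u^i+\Delta p_s(X)$. For $\Delta'$ near $\Delta$, regularity gives a nearby symmetric equilibrium of $u^i+\Delta'p_s(X)$, with a $\mathcal C^1$ payoff $\gamma_s(\Delta')$. Writing $\sigma_s=-\sum_jH_{s,ij}>0$, we have

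$$\gamma_s'(\Delta)=p_s+k_s,\qquad k_s=-(N-1)m_sp_s'/\sigma_s .$$

In the first period only, replace $p_A$ by $1-t(1-p_A)$, with $t$ slightly below one. This yields the equilibrium value $\delta V_B+(1-t)\Delta+\gamma_A(t\Delta)$, which cannot exceed $V_A$. Hence $\gamma_A'\ge1$ and $k_A\ge0$. Replacing $p_B$ by $tp_B$ likewise gives $\gamma_B'\le0$ and $k_B\le0$.

Let $\Phi(\delta)$ be the supremum of $\delta(V_A-V_B)$ over all symmetric two-state equilibria, so that $\Phi(\delta)=\Delta$. An increase in $\delta$ can be offset by scaling down both $p_s$, which leaves $V_A-V_B$ unchanged. Thus $\Phi$ is nondecreasing and has a finite derivative at almost every $\delta$. Fix such a $\delta$.

The nearby auxiliary equilibria form a two-state equilibrium at the discount factor $\tilde\delta(\Delta')=\Delta'/(\gamma_A-\gamma_B)(\Delta')$. So $\Delta'\le\Phi(\tilde\delta(\Delta'))$. For $\Delta'$ slightly above $\Delta$, this forces $\tilde\delta(\Delta')>\delta$ and $\Delta'-\Delta\le C(\tilde\delta(\Delta')-\delta)$ for a constant $C$. Hence $\tilde\delta'(\Delta)>0$, which means

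$$\delta(k_A-k_B)<1-\delta(p_A-p_B).\tag{10}$$

Suppose $z$ is an eigenvalue with $\operatorname{Re}z\ge0$. A nonzero solution of (2) has $v_A\ne v_B$. Subtracting its two equations shows that the positive number $1-\delta(p_A-p_B)$ is an eigenvalue of $\delta(p_A'K_A-p_B'K_B)$. By (4), $p_s'K_s$ acts as

$$\frac{k_s\sigma_s}{\Lambda_sz+\sigma_s}\ \text{ on }\mathbf 1,\qquad -\frac{k_s\sigma_s}{(N-1)(\Lambda_sz+a_s)}\ \text{ on }\mathbf 1^\perp .$$

On $\mathbf 1$, the eigenvalue of $\delta(p_A'K_A-p_B'K_B)$ has modulus at most $\delta(k_A-k_B)$, which is too small by (10). On $\mathbf 1^\perp$, it has nonpositive real part. Either case is a contradiction. *Q.E.D.*

## 4. DISCUSSION OF RELATED LITERATURE

The learning dynamics, the stability criterion and the insight that state variables matter are due to Possnig (2023, 2026). That work studies stability under given state variables, with particular attention to the static Nash equilibrium. I ask what remains of the criterion when the state variable is unrestricted. Theorem 1 shows that instability belongs to the representation of an equilibrium, and can be removed with almost no change in behavior. Beyond static stability, then, predictions from this criterion require knowledge of the state variable or limits on it.

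The closest result is the folk theorem of Ashkenazi-Golan et al. (2024). They show that Q-learning and gradient-type learners converge locally to strict finite-state equilibria of games with finitely many actions, and that such equilibria approximate the payoffs available to patient players. In that setting, strictness makes best replies locally constant, so the feedback in (2) is absent. At interior equilibria with continuous actions the feedback is present, and the trigger scheme of Section 3 is strict but unstable. Theorem 2 covers this case, holds at a fixed discount factor and attains payoffs exactly. Wang and Wu (2026) obtain a sharp selection in finite games from stochastic stability, under a different, belief-testing process.

Toonsi and Shamma (2023) stabilize mixed equilibria of one-shot games by adding internal dynamics to the learning rule. Here the rule and the game are fixed, and every added state must itself be in equilibrium.

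Some ingredients are borrowed. The first part of the proof of Theorem 2 combines self-generation (Abreu et al. (1990)), finite approximation of continuation values (Kalai and Stanford (1988)), and the use of public randomization to offset extra patience (Ellison (1994)). Cancelling a disturbance through a parallel amplified path is the feedforward principle of Black (1928). To my knowledge, Lemma 2 and the amplification in (9) are new.

The results have three limits. They are local, and I give no lower bound on the basin of attraction. The state variable is tailored to the equilibrium and may be large. Finally, they do not cover gradient learners, or equilibria whose auxiliary games are statically unstable.
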